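# WHAT & WHEN IN ONE INEQUALITY: SHORT PROOFS FOR DYNAMIC TIME LAG REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the theory of *Dynamic Time-Lag Regression* (DTLR), due to Chandorkar, Furtlehner, Poduval, Camporeale and Sebag. Its main theorem states that the best forecast selects the most probable time lag and reports the predictor attached to that lag. The theorem is proved here by a single pointwise inequality, with no optimization step. The equality case identifies all optimal forecasts.

The accompanying linear stability analysis is also simplified. After a change of variables it amounts to completing one square, which gives the exact stability threshold for any number of lags.

## 1 INTRODUCTION

When a cause acts after an unknown, input-dependent delay, a forecast must specify a value and a date. Motivated by solar wind prediction, Chandorkar et al. (2020) model the delay as the latent variable of a Gaussian mixture.

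Their theory has two parts. The first identifies the optimal forecast. This is their Proposition 3.1, the only formally stated result of their paper, and it is taken here as the main theorem. The second part determines when training can leave a degenerate solution in which all lags play the same role. Both parts are proved below from the definition of the model.

**Related work.** The only earlier proofs known to us are those of Chandorkar et al. (2020). For the main theorem, they encode the chosen lag as a measure and compute the loss. They then minimize over the value with the measure fixed, minimize over the measure with the value fixed, and combine the resulting equations. Our proof keeps their loss formula, in pointwise form, and removes the other steps. This also closes a small gap, since their coupled equations can have non-optimal solutions (Appendix B). For stability, they compute a block Hessian, restrict it to a three-dimensional subspace and study its eigenvalues. The statistics $C_1,C_2,\mathbf u$ and the variable $\beta$ used below are theirs.

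Our tools are classical. The bias-variance identity leads to predicting with the conditional mean and deciding with the conditional variance, as in regression with a reject option (Denis et al., 2020, Proposition 1). The appearance of a posterior variance in the curvature of a latent-variable likelihood is standard (Louis, 1982). Degenerate families of critical points in mixture models are studied by Fukumizu et al. (2002).

**Organization of the paper.** Section 2 recalls the model, section 3 states the results, and section 4 discusses what is gained. The proofs are in Appendices A to C. The proof of the main theorem, in Appendix B, is independent of the other two appendices.

## 2 PROBABILISTIC DELAYED REGRESSION

### 2.1 POSITION OF THE PROBLEM

Let $\mathcal T$ be a set of $n$ candidate lags. A cause $\mathbf x$ is observed with the vector $\mathbf y=(y_i)_{i\in\mathcal T}$, where $y_i$ is the value of the effect series $i$ steps later. A *composite predictor* is a pair of measurable maps $(f,I)$, announcing the value $f(\mathbf x)\in\mathbb R$ at the lag $I(\mathbf x)\in\mathcal T$.

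### 2.2 THE LATENT MODEL

The parameters are predictors $\hat y_i(\mathbf x)$, a probability vector $\hat{\mathbf p}(\mathbf x)$, and scalars $\sigma>0$ and $\alpha\ge0$. Given $\mathbf x$, a latent lag $J$ is drawn from $\hat{\mathbf p}(\mathbf x)$. Given $(\mathbf x,J)$, the $y_i$ are independent, with

$$y_i\sim\mathcal N\big(\hat y_i(\mathbf x),\ \sigma^2-c\,\mathbf 1_{\{J=i\}}\big),\qquad c=\frac{\alpha\sigma^2}{1+\alpha}.\tag{1}$$

The variance is thus $\sigma^2/(1+\alpha)$ at lag $J$ and $\sigma^2$ elsewhere. This is the DTLR model with $\alpha_{ij}=\alpha\delta_{ij}$, the case treated throughout the original analysis.

### 2.3 LEARNING CRITERION

For the study of training, let $n\ge2$. Write $\mathbb E_{data}$ for the average over a finite dataset, and $\mathbb E_{data}[\,\cdot\mid\mathbf x]$ for the average over the samples with input $\mathbf x$. Set

$$\Delta y_i=y_i-\hat y_i(\mathbf x),\qquad \sigma_0^2=\frac1n\,\mathbb E_{data}\sum_i\Delta y_i^2,\qquad e_i=\frac{\Delta y_i^2}{\sigma_0^2},$$

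where $\sigma_0>0$ is assumed. In the inverse-variance coordinates $s=\sigma_0^2/\sigma^2$ and $\beta=\alpha s$, the average log-likelihood $\mathcal L$ satisfies (Appendix A)

$$2\mathcal L=(n-1)\log s+\log(s+\beta)-ns+2K(\beta,\hat{\mathbf p})-n\log(2\pi\sigma_0^2),\tag{2}$$

with

$$K(\beta,\hat{\mathbf p})=\mathbb E_{data}\log\sum_i\hat p_i(\mathbf x)\exp(-\beta e_i/2).$$

The posterior law of $J$ is $q_i\propto\hat p_i(\mathbf x)\exp(-\beta e_i/2)$.

## 3 THEORETICAL ANALYSIS

### 3.1 LOSS FUNCTION AND OPTIMAL PREDICTOR

The loss of a composite predictor is

$$\mathcal L_2(f,I)=\mathbb E\big[(y_{I(\mathbf x)}-f(\mathbf x))^2\big].$$

As in the original proof, the model is taken to be identified: $\mathbf y$ given $\mathbf x$ follows Eq. (1). The law of $\mathbf x$ is arbitrary.

**Proposition 3.1 (main theorem).** *Let $\alpha>0$. A composite predictor $(f,I)$ minimizes $\mathcal L_2$ if and only if, almost surely,*

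$$f(\mathbf x)=\hat y_{I(\mathbf x)}(\mathbf x)\qquad\textit{and}\qquad I(\mathbf x)\in\arg\max_i\hat p_i(\mathbf x).$$

*The minimum is $\sigma^2-c\,\mathbb E[\max_i\hat p_i(\mathbf x)]$.*

*Proof.* See Appendix B. ■

### 3.2 LINEAR STABILITY ANALYSIS

A stationary point of $\mathcal L$ is called *stable* if the second variation is negative definite, and *unstable* if it is positive in some direction. Neither property depends on the coordinates. As in the original analysis, the predictors $\hat{\mathbf y}$ are held fixed; their decoupling is addressed in Appendix C.4.

The relevant statistics are the averaged posterior mean and variance of $e_J$:

$$C_1=\mathbb E_{data}[\bar e],\qquad C_2=\mathbb E_{data}\sum_iq_i(e_i-\bar e)^2,\qquad\text{where }\ \bar e=\sum_iq_ie_i.$$

The *degenerate solution* is $\alpha=0$, $\sigma=\sigma_0$, $\hat p_i=1/n$. It has $q_i=1/n$ and $C_1=1$.

**If $\hat{\mathbf p}$ is fixed**, stability is decided by an explicit threshold.

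**Proposition 3.2.** *A pair $(\sigma,\alpha)$ is stationary if and only if*

$$\frac{\sigma^2}{\sigma_0^2}=\frac{n-C_1}{n-1},\qquad\alpha=\frac n{n-1}\,\frac{1-C_1}{C_1}.\tag{3}$$

*It is then stable iff $C_2<\Theta$ and unstable iff $C_2>\Theta$, where*

$$\Theta=\frac{2C_1^2}{1+(n-1)C_1^2/(n-C_1)^2}.$$

*One has $0\le 2C_1^2-\Theta\le2/n$. The degenerate solution is stationary, with $\Theta=2(1-1/n)$.*

*Proof.* See Appendix C.1. ■

This makes exact the original criterion $C_2<2C_1^2+\mathcal O(1/n)$.

**If $\hat{\mathbf p}$ is free**, one more term appears. At the degenerate solution, set

$$u_i(\mathbf x)=\frac1n\,\mathbb E_{data}[e_i-\bar e\mid\mathbf x].$$

**Proposition 3.3.** *The degenerate solution is unstable iff $\mathbf u\not\equiv0$ or $C_2>2(1-1/n)$. If the inputs are pairwise distinct, this condition reduces to $C_2>0$. Along the unstable mode, $\alpha$ and $\sigma$ increase and $\hat{\mathbf p}$ moves along $-\mathbf u$.*

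*Proof.* See Appendix C.2. ■

Distinct inputs are the setting of the original computation, where conditioning on $\mathbf x$ selects a single sample.

Finally, a solution is *localized* if $\hat p_i(\mathbf x)=\delta_{i,I(\mathbf x)}$ for some map $I$.

**Proposition 3.4.** *Let $\sigma,\alpha>0$. If $(\hat{\mathbf y},I)$ has the highest likelihood among localized solutions, then $(\hat y_I,I)$ has the lowest empirical loss $\mathcal L_2$ among all composite predictors.*

*Proof.* See Appendix C.3. ■

## 4 DISCUSSION AND PERSPECTIVES

The main theorem holds because a forecast pays two separate non-negative penalties: one for missing the mean at the chosen lag, and one for choosing a less probable lag. Both can be made zero at once, so no coupled optimization is needed. The original proof was already brief, and the gain is that its loss formula suffices by itself.

The saving is larger for stability. In Eq. (2), the data enter the derivatives only through $K$, which does not depend on $s$ and vanishes at $\beta=0$. The first fact reduces the fixed-weight case to one square. The second reduces the free-weight case to one cross term.

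As in the original work, these stability results are local. They do not establish the convergence of the neural training algorithm.

## APPENDIX A LOG LIKELIHOOD OF THE LATENT MODEL

Given $\mathbf x$ and $J=i$, the inverse variance is $(s+\beta)/\sigma_0^2$ at lag $i$ and $s/\sigma_0^2$ elsewhere. The density of $\mathbf y$ is therefore

$$(2\pi\sigma_0^2)^{-n/2}\,s^{(n-1)/2}(s+\beta)^{1/2}\exp\Big(-\frac s2\sum_je_j\Big)\exp\Big(-\frac\beta2e_i\Big).$$

Only the last factor depends on $i$, which gives the posterior $q_i$. Summing against $\hat p_i$, taking logarithms and using $\mathbb E_{data}\sum_je_j=n$ gives Eq. (2).

## APPENDIX B PROOF OF PROPOSITION 3.1

By Eq. (1), given $\mathbf x$, the variable $y_i$ has mean $\hat y_i$ and variance $\sigma^2-c\,\hat p_i$. Hence, for every lag $i$ and value $v$,

$$\mathbb E\big[(y_i-v)^2\mid\mathbf x\big]=(v-\hat y_i)^2+\sigma^2-c\,\hat p_i\ \ge\ \sigma^2-c\max_j\hat p_j.\tag{4}$$

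Since $c>0$, equality holds iff $v=\hat y_i$ and $\hat p_i$ is maximal. Take $(v,i)=(f(\mathbf x),I(\mathbf x))$ and average over $\mathbf x$. ■

The following two remarks are not needed for the proof.

**Why separate minimizations do not suffice.** Take $n=2$, $\sigma=\alpha=1$, $\hat{\mathbf y}=(0,1)$ and $\hat{\mathbf p}=(3/4,1/4)$. By Eq. (4), the value $1$ is best for lag $2$. Lag $2$ is also best for the value $1$, with loss $7/8$ against $13/8$. This pair therefore solves Eqs (16)–(18) of Chandorkar et al. (2020). Yet the value $0$ at lag $1$ has loss $5/8$. Inequality (4) avoids the difficulty by comparing all pairs at once.

**Other losses.** Let $G(t)=P(|\xi|\le t)$ for $\xi\sim\mathcal N(0,\sigma^2)$. Among intervals of a given length, a centered Gaussian gives the most mass to the centered one (the elementary case of Anderson, 1955). So for $t\ge0$,

$$P\big(|y_i-v|\le t\mid\mathbf x\big)\le G(t)+\big(G(t\sqrt{1+\alpha})-G(t)\big)\max_j\hat p_j,$$

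with equality for the predictor of Proposition 3.1. Its absolute error is thus stochastically smallest. It is therefore optimal for every non-decreasing loss of the absolute error, including the mean absolute error.

## APPENDIX C STABILITY ANALYSIS

Eq. (2) is smooth across $\beta=0$, and a second variation is unchanged when its direction is reversed. The constraint $\alpha\ge0$ therefore does not affect the sign tests below.

### C.1 FIXED WEIGHTS

Differentiating $K$ gives $\partial_\beta K=-C_1/2$ and $\partial_\beta^2K=C_2/4$. By Eq. (2), stationarity in $\beta$ and $s$ means

$$\frac1{s+\beta}=C_1,\qquad\frac{n-1}s+C_1=n.$$

These are Eqs (3), since $\sigma^2/\sigma_0^2=1/s$ and $1+\alpha=(s+\beta)/s$. At such a point, put

$$A=\frac{n-1}{s^2}=\frac{(n-C_1)^2}{n-1},\qquad B=\frac1{(s+\beta)^2}=C_1^2,$$

so that $\Theta=2AB/(A+B)$. The second variation of $2\mathcal L$ in the direction $(ds,d\beta)=(a,b)$ is

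$$\begin{aligned}Q(a,b)&=-Aa^2-B(a+b)^2+\frac{C_2}2b^2\\&=-(A+B)\Big(a+\frac{Bb}{A+B}\Big)^2+\frac{C_2-\Theta}2\,b^2.\end{aligned}$$

Both criteria can be read from the last line.

By Eq. (3), $\alpha\ge0$ forces $C_1\le1$. Thus $B\le1$ and $A\ge n-1$, and $2C_1^2-\Theta=2B^2/(A+B)$ lies in $[0,2/n]$. At the degenerate solution $C_1=1$, so Eqs (3) hold and $\Theta=2(1-1/n)$. ■

### C.2 FREE WEIGHTS

For every $\hat{\mathbf p}$,

$$K(0,\hat{\mathbf p})=0,\qquad 2\,\partial_\beta K(0,\hat{\mathbf p})=-\mathbb E_{data}\sum_i\hat p_ie_i.$$

By the first identity, the degenerate solution is also stationary in $\hat{\mathbf p}$, and the only new second derivative is the mixed one in $(\beta,\hat{\mathbf p})$. The second identity computes it. For $d\hat{\mathbf p}=\mathbf h(\mathbf x)$ with $\sum_ih_i=0$, the second variation of $2\mathcal L$ is

$$Q(a,b)-2nb\,\mathbb E_{data}[\mathbf h\cdot\mathbf u].\tag{5}$$

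If $\mathbf u\equiv0$, Appendix C.1 gives the criterion. Otherwise take $a=0$ and $\mathbf h=-\mathbf u$, which is allowed because $\sum_iu_i=0$. Then (5) equals

$$b^2Q(0,1)+2nb\,\mathbb E_{data}|\mathbf u|^2,$$

which is positive for small $b>0$.

With distinct inputs, $u_i=(e_i-\bar e)/n$, so $n\,\mathbb E_{data}|\mathbf u|^2=C_2$. The criterion then becomes $C_2>0$.

It remains to identify the unstable mode. An eigenvector of (5) with eigenvalue $\Lambda>0$, for the squared norm $a^2+b^2+\mathbb E_{data}|\mathbf h|^2$, satisfies

$$(\Lambda+n)a=-b,\qquad\Lambda\mathbf h=-nb\,\mathbf u.$$

Hence $b\ne0$, and we orient the vector so that $b>0$. Then $\alpha$ increases, $s$ decreases (so $\sigma$ increases), and $\mathbf h$ is a positive multiple of $-\mathbf u$. ■

### C.3 LOCALIZED SOLUTIONS

For localized weights, Eq. (1) gives, up to terms depending only on $\sigma$ and $\alpha$,

$$-2\sigma^2\mathcal L=\mathbb E_{data}\sum_i\Delta y_i^2+\alpha\,\mathcal L_2(\hat y_I,I),$$

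where $\mathcal L_2$ is now the empirical loss. Choose $\hat y_i=\mathbb E_{data}[y_i\mid\mathbf x]$ and $I(\mathbf x)\in\arg\min_i\mathrm{Var}_{data}(y_i\mid\mathbf x)$. By the bias-variance identity, this choice minimizes the first term, and it minimizes $\mathcal L_2$ over all composite predictors. Since both minima are attained together and $\alpha>0$, every maximizer of $\mathcal L$ attains both. ■

### C.4 DECOUPLING OF THE PREDICTORS

Treat $\sigma_0$ as a fixed unit. The gradient of $\mathcal L$ in $\hat y_i(\mathbf x)$ is then a constant multiple of

$$\mathbb E_{data}[\Delta y_i\,(s+\beta q_i)\mid\mathbf x].$$

At $\beta=0$, its variation in the direction $(a,b,\mathbf h)$ is $(a+b\hat p_i)\,\mathbb E_{data}[\Delta y_i\mid\mathbf x]$. This vanishes when the residuals have conditional mean zero.

For general $\beta$, suppose the residuals are centered in the stronger sense that $\Delta\mathbf y$ and $-\Delta\mathbf y$ have the same law given $\mathbf x$. Since $q_i$ is even in $\Delta\mathbf y$, the gradient then vanishes for all $(s,\beta,\hat{\mathbf p})$.

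In either case, the mixed second derivatives between $\hat{\mathbf y}$ and the other parameters are zero. This is the decoupling assumed in the original analysis.
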